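# Committee Scoring Rules in Random Elections: A Threshold for Committee Enlargement Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faliszewski, Skowron, Slinko, and Talmon proved that a committee scoring rule is committee-enlargement monotone exactly when it is separable. We ask how close to separable a rule must be for the axiom to hold in *most* elections. We answer this for fixed committee sizes $k<\ell$, arbitrary nonconstant scoring functions, and impartial culture with $m\to\infty$ candidates and at least $m^{8\ell}$ voters. Let $\varepsilon$ be the rule's distance from separability, measured by correlation. The two winning committees are nested with probability tending to one if and only if $\varepsilon\log m\to0$. They are *disjoint* with probability tending to one if and only if $\varepsilon\log m\to\infty$. For consecutive sizes and large $m$, in the limit of many voters, the axiom fails with probability $\Theta(\min\{1,\varepsilon\log m\})$.

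## 1 Introduction

Multiwinner elections are used to shortlist applicants, to choose products for a store, and to elect representatives. In such applications the number of seats may change after the votes are collected, and one would like an extra seat not to unseat anybody. This requirement is known as *committee enlargement monotonicity*.

We study it for the committee scoring rules of Elkind et al. [6]. Under these rules a committee receives points from each voter, depending on where the voter ranks its members. Faliszewski et al. [7] showed that the only enlargement monotone rules in this class are the *separable* ones, which score the candidates individually, in the same way for all committee sizes.

Their theorem treats all the other rules alike. It does not tell apart a rule that fails on a few contrived elections from one that fails nearly always, and it does not say how many members lose their seats. Yet their hierarchy contains families, such as $q$-HarmonicBorda and $\alpha_t$-PAV, that move away from separability gradually. This suggests our question:

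> How far from separable can a rule be if, in a typical election, its winners are to keep their seats when the committee grows? What happens beyond that point?

We fix two committee sizes $k<\ell$ and draw the votes independently and uniformly. To each rule with nonconstant scoring functions we assign a number $\varepsilon\ge0$, which is zero exactly if the rule is separable on these two sizes. We put $\lambda=\varepsilon\log m$, where $m$ is the number of candidates. The following results hold for all sufficiently large $m$, in the limit of many voters, with constants that depend on $k$ and $\ell$ only.

Our first result concerns large $\lambda$. The probability that the two winning committees share even one member is at most
$$C(\log\lambda)^C\,\lambda^{-1}m^{-c\varepsilon^2}.$$
For small $\varepsilon$, some rules attain this bound up to the power of $\log\lambda$ and the values of the constants.

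Our second result determines, up to a constant factor, the probability that the smaller committee is not contained in the larger one. It is of order
$$\min\{1,\lambda^{(\ell-k+1)/2}\}.$$
This is a quantitative form of the characterization from [7]: a rule that seldom violates the axiom is close to a separable one, and conversely.

Together with a further lower bound, these results give a threshold at $\varepsilon\approx1/\log m$, valid already for $m^{8\ell}$ voters. Well below it, typically all the members keep their seats. Well above it, typically none does. For $q$-HarmonicBorda the threshold is at $q\approx1/\sqrt{\log m}$, and for $\alpha_t$-PAV with $2\le t\le m/2$ it is at $t\approx m/\log m$.

Section 2 presents the model. Sections 3 and 4 treat rules that are far from and close to separable ones, and Section 5 derives the threshold. Sections 6 and 7 contain related work and concluding remarks. Three preparatory statements are proved in the appendix.

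## 2 Committee Scoring Rules and Random Elections

In this section we define the probabilities of interest and the distance $\varepsilon$, and we describe large random elections in Gaussian terms.

### 2.1 Preliminaries

There are $m$ candidates and $n$ voters, each of whom ranks all the candidates. The *position* of a committee in a vote is the subset of $[m]=\{1,\dots,m\}$ formed by the positions of its members. A *committee scoring function* for size $k$ is a real function on the $k$-subsets of $[m]$ that does not decrease when an element is replaced with a smaller one. The committees with the highest total score win.

A *single-winner scoring function* is a nonincreasing function $\gamma\colon[m]\to\mathbb R$. It defines the *weakly separable* committee scoring function $\gamma^{[k]}(I)=\sum_{i\in I}\gamma(i)$. A rule is *separable* if, for each $m$, it uses one $\gamma$ for all sizes.

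Throughout, $1\le k<\ell$ are fixed, and $f$ and $g$ are nonconstant committee scoring functions for sizes $k$ and $\ell$. **All constants depend on $k$ and $\ell$ only, and $m$ is assumed to exceed such a constant.** This applies to $O(\cdot)$, $\lesssim$, $\gtrsim$, and $\asymp$, and to the positive constants $c$ and $C$, which may change from line to line. Logarithms are natural. The letters $A$ and $B$ denote committees of sizes $k$ and $\ell$.

Under *impartial culture* the votes are independent and uniformly distributed. By Lemma 2.3 below, as $n\to\infty$ the winning committees $W_k$ and $W_\ell$ are unique with probability tending to one, and the following limits exist:
$$P_{\rm nest}=\lim_{n\to\infty}\mathbb P(W_k\subset W_\ell),\qquad P_{\rm meet}=\lim_{n\to\infty}\mathbb P(W_k\cap W_\ell\ne\emptyset).$$

### 2.2 Distance from Separability

Expectations and correlations of scoring functions refer to a uniformly random committee position.

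**Definition 2.1.** The *distance from separability* of $(f,g)$ is
$$\varepsilon=\min_\gamma\Big[\big(1-\operatorname{corr}(f,\gamma^{[k]})\big)+\big(1-\operatorname{corr}(g,\gamma^{[\ell]})\big)\Big],$$
where $\gamma$ ranges over nonconstant single-winner scoring functions. We put $\lambda=\varepsilon\log m$.

Thus $\varepsilon=0$ exactly if, up to positive affine transformations, $f=\gamma^{[k]}$ and $g=\gamma^{[\ell]}$ for a common $\gamma$.

There is a closed formula for $\varepsilon$. Let $\bar f(i)=\mathbb E[f(I)\mid i\in I]$. Let $v_f\in\mathbb R^m$ be $\bar f$, shifted to have mean zero and scaled to have length one, and let $a_f=\operatorname{corr}(f,v_f^{[k]})$. Define $\bar g$, $v_g$, and $a_g$ analogously, and put $\rho=\langle v_f,v_g\rangle$.

**Lemma 2.1.** *The functions $\bar f$ and $\bar g$ are nonincreasing and nonconstant. We have $a_f,a_g>0$, $\rho\ge0$, and*
$$\varepsilon=2-\|a_fv_f+a_gv_g\|\asymp(1-a_f^2)+(1-a_g^2)+(1-\rho).$$

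Let us consider some rules discussed in [7]. Put $\beta(i)=m-i$, and let $\alpha_t$ be the indicator of $[t]$. To a position $i_1<\dots<i_k$:

- $q$-HarmonicBorda assigns $\sum_jj^{-q}\beta(i_j)$. This is $k$-Borda for $q=0$ and Chamberlin–Courant for $q=\infty$.
- $\alpha_t$-PAV assigns $\sum_j\alpha_t(i_j)/j$.
- Bloc assigns $\sum_j\alpha_k(i_j)$.

We use the same $q$, or the same $t$, for both committee sizes.

**Proposition 2.2.** *For $q$-HarmonicBorda with $0\le q\le\infty$ we have $\varepsilon\asymp\min\{q,1\}^2$. For $\alpha_t$-PAV with $2\le t\le m/2$ we have $\varepsilon\asymp t/m$. For Bloc we have $\varepsilon\asymp1$.*

### 2.3 Basic Features of Random Elections

In a large random election, the score of a committee is nearly a sum of independent contributions of its subsets.

**Lemma 2.3.** *There are independent centered Gaussian pairs $(\zeta_T,\zeta'_T)$, indexed by the nonempty sets $T$ of at most $\ell$ candidates, whose laws depend only on $|T|$, such that*
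$$F(A)=\sum_{\emptyset\ne T\subseteq A}\zeta_T\qquad\text{and}\qquad G(B)=\sum_{\emptyset\ne T\subseteq B}\zeta'_T$$
*have the following properties.*

1. *$\operatorname{Var}F(A)=k$ and $\operatorname{Var}G(B)=\ell$.*
2. *For each candidate $d$ we have $\zeta_{\{d\}}=\sqrt{1-\nu}\,\xi_d$ and $\zeta'_{\{d\}}=\sqrt{1-\nu'}\,\xi'_d$, where $\xi_d$ and $\xi'_d$ are standard Gaussians with correlation $\rho$. Here $\nu,\nu'<1$, $\nu\asymp1-a_f^2$, and $\nu'\asymp1-a_g^2$.*
3. *There are linear combinations $R(A)$ and $R'(B)$ of the variables with $|T|\ge2$, of variances $O(\nu/m)$ and $O(\nu'/m)$, such that $(W_k,W_\ell)$ converges in law to the almost surely unique maximizers of $F+R$ and $G+R'$. For $n\ge m^{8\ell}$ the total variation error is $O(1/m)$, with ties counted as a separate outcome.*

From now on we work in this Gaussian model. Define $b>0$ by $m=be^{b^2/2}$, so that $\log m\le b^2\le2\log m$. Put $y_d=b(\xi_d-b)$ and $y'_d=b(\xi'_d-b)$. Each of these variables has density $\varphi/m$, where
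$$\varphi(z)=\frac{1}{\sqrt{2\pi}}\,e^{-z-z^2/(2b^2)}.\qquad\text{Hence}\quad m\,\mathbb P(y_d\ge t)\le0.4\,e^{-t}\quad\text{for all real }t.\tag{1}$$

## 3 Rules That Are Far from Separable

In this section we show that for large $\lambda$, adding seats typically replaces the whole committee.

**Theorem 3.1.** *If $\lambda\ge3$, then $P_{\rm meet}\le C(\log\lambda)^C\lambda^{-1}m^{-c\varepsilon^2}$.*

The idea is to locate the winning scores accurately, and then to show that even the best small groups of candidates seldom extend to committees with such scores. We develop the tools for $F$. They apply equally to $G$, with $\ell$ in place of $k$, and we mark the corresponding objects with primes.

### 3.1 Counting High-Scoring Committees

Let
$$\mu=\nu b^2,\qquad D=\min\{1+\mu,b\},\qquad L=(k-1)\log D.$$
Put $x_T=b\zeta_T-\frac{b^2}2\operatorname{Var}\zeta_T$ for $|T|\ge2$, and $x_d=x_{\{d\}}=b\zeta_{\{d\}}-\frac{b^2}2(2-\nu)$. For $|S|\le k$, let $X(S)=\sum_{\emptyset\ne T\subseteq S}x_T$, and let $Z(S)$ be the part of this sum with $|T|\ge2$. Then $X(A)=bF(A)-kb^2$.

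Call a set *$h$-tame* if $x_d\le h$ for all its members. Since $2-\nu\ge2\sqrt{1-\nu}$, we have
$$x_d\le\sqrt{1-\nu}\;y_d,\qquad\text{and so}\qquad\mathbb P(\max_dx_d>h)\le e^{-h}\quad\text{for }h\ge0.\tag2$$

Let $\mathbb Q$ be the measure obtained by shifting the mean of each $\zeta_T$ to $b\operatorname{Var}\zeta_T$. Under $\mathbb Q$ the $x_T$ are independent. Each $x_d$ has mean $-\mu/2$ and variance $b^2-\mu$, and every other $x_T$ has mean equal to half its variance.

We have $\operatorname{Var}Z(A)=k\mu$. Let $1\le|S|=s<k$. Since $\binom sj/\binom kj\le\binom s2/\binom k2$ for $2\le j\le k$, we get
$$\operatorname{Var}Z(S)\le\frac{s(s-1)}{k-1}\mu,\qquad\operatorname{Var}X(S)\le sb^2,\qquad\mathbb E_{\mathbb Q}X(S)\le-\frac\mu2,\qquad\mathbb E_{\mathbb Q}X(A)=0.\tag3$$

Now take $S\subsetneq U$ with $|U|\le k$, where $S$ may be empty. Put $r=|U\setminus S|$, $Y=X(U)-X(S)$, and $Z=Z(U)-Z(S)$. On the summands of $Y$, the density of $\mathbb Q$ with respect to $\mathbb P$ is $e^{Y+rb^2/2}$. So every event $\mathcal E$ determined by these summands satisfies
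$$m^r\,\mathbb P(\mathcal E)=b^r\,\mathbb E_{\mathbb Q}[e^{-Y};\mathcal E].\tag4$$

If $\nu\le1/2$, each $x_d$ has density at most $1/b$. Given $Y$ and $Z$, the tameness of $U\setminus S$ confines its $r$ singleton terms to an $(r-1)$-dimensional simplex of side $(rh+Z-Y)_+$. Integrating over $Y\ge t$ in (4), we obtain for every interval $\mathcal I$
$$m^r\,\mathbb P(Y\ge t,\ U\setminus S\text{ is }h\text{-tame},\ Z\in\mathcal I)\le e^{-t}\,\mathbb E_{\mathbb Q}\big[(rh+Z-t)_+^{r-1};Z\in\mathcal I\big].\tag5$$

Put $\kappa=1/(64\ell)$, $L_s=(s-1)\log D-\kappa\mu^2/b^2$, and $t_-=\max\{-t,0\}$.

**Lemma 3.2.** *Let $h\ge1$.*

*(a) If $S\subsetneq A$, $r=|A\setminus S|$, and $t\in\mathbb R$, then*
$$m^r\,\mathbb P\big(X(A)-X(S)\ge t,\ A\setminus S\text{ is }h\text{-tame}\big)\lesssim e^{-t}(D+h+t_-)^{r-1}.$$

*(b) If $1\le|S|=s<k$ and $t\ge0$, then*
$$m^s\,\mathbb P\big(X(S)\ge L_s+t,\ S\text{ is }h\text{-tame}\big)\lesssim h^se^{-t}.$$

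*Proof.* Suppose that $\mu\le b$. Then $\nu\le1/2$, $1+\mu\le2D$, and $\kappa\mu^2/b^2\le1$. Both claims follow from (5), because under $\mathbb Q$ the Gaussian $Z$ has mean and variance $O(\mu)$.

Suppose that $\mu>b$, so that $D=b$. We ignore tameness. By (4), $m^r\mathbb P(Y\ge t)$ is at most $b^re^{-t}$ times the largest value of the $\mathbb Q$-density of $Y$ on $[t,\infty)$. In (a) we have $\operatorname{Var}Y\ge b^2$ by (3), so this density is at most $1/b$.

In (b), every point above $L_s\ge-\mu/4$ lies at some distance $z\ge\mu/4$ from the $\mathbb Q$-mean of $X(S)$. With $w^2=\operatorname{Var}X(S)\le\ell b^2$, the density at this point is at most
$$w^{-1}e^{-z^2/(4w^2)}\cdot e^{-z^2/(4\ell b^2)}\lesssim z^{-1}e^{-\kappa\mu^2/b^2}\lesssim b^{-1}e^{-\kappa\mu^2/b^2}.$$
Multiplying by $b^se^{-L_s-t}$ gives the claim. ∎

The next lemma shows that the level $L$ is nearly always reached, up to a small loss.

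**Lemma 3.3.** *There is a constant $\tau_0$ such that for $\tau_0\le\tau\le b$,*
$$\mathbb P\big(\max_AX(A)<L-\tau\big)\le\exp\big(-e^{\tau/(16k^2)}\big).$$

*Proof.* Put $K=\mu+\tau$. Call $A$ *good* if $X(A)\in[L-\tau,L-\tau+1]$ and $X(S)\le-K/(4k)$ for all nonempty $S\subsetneq A$. Note that this interval lies in $[-b,b]$. We claim that
$$\mathbb Q(A\text{ is good})\gtrsim D^{k-1}/b^k.\tag6$$
Let $C_1$ be a large constant.

**Case 1 ($\mu\ge C_1b$).** The variable $X(A)$ falls in the interval with $\mathbb Q$-probability $\gtrsim1/b$. Given its value, each $X(S)$ is Gaussian with mean at most $-\mu/2+b$ and variance at most $kb^2$, by (3). Since $K/(4k)\le(\mu+b)/4$, for large $C_1$ the remaining conditions hold together with probability at least $1/2$. As $D=b$, this gives (6).

**Case 2 ($\mu<C_1b$).** Here $\nu\le1/2$ and $D\le K\lesssim b$. Let $\bar x$ be the average of the $x_d$ over $d\in A$. The vector of deviations $x_d-\bar x$, the average $\bar x$, and the non-singleton terms are independent. We require the following.

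- All the deviations are at most $K/(8k^2)$ in absolute value. This has $\mathbb Q$-probability $\gtrsim(K/b)^{k-1}$.
- Each non-singleton term is within $\sqrt\mu$ of its $\mathbb Q$-mean. This has $\mathbb Q$-probability $\gtrsim1$.
- $X(A)\in[L-\tau,L-\tau+1]$. Given the above variables, this places $k\bar x$ in a unit interval at distance $O(b)$ from its mean, which has $\mathbb Q$-probability $\gtrsim1/b$.

For $1\le|S|=s<k$ we have
$$X(S)=\tfrac skX(A)+\sum_{d\in S}(x_d-\bar x)+\big(Z(S)-\tfrac skZ(A)\big).$$
The last bracket has $\mathbb Q$-mean at most $-\mu/2$, by (3). Since $L+1=O(\sqrt K)$, our requirements imply
$$X(S)\le-\frac\tau k-\frac\mu2+\frac K{8k}+O(\sqrt K)\le-\frac K{4k},$$
provided that $\tau_0$ is large. This proves (6).

By (4) and (6), $\mathbb P(A\text{ is good})\gtrsim m^{-k}e^\tau$. Suppose that $A\ne\tilde A$ are good and $S=A\cap\tilde A\ne\emptyset$. Then $\tilde A\setminus S$ is $1$-tame and $X(\tilde A)-X(S)\ge L-\tau+\tau/(4k)$. This event is independent of the goodness of $A$. By Lemma 3.2(a), given that $A$ is good, the expected number of other good committees meeting $A$ is
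$$\lesssim\tau^{k}e^{\tau-\tau/(4k)}\lesssim e^{\tau-\tau/(8k)}.$$

Take $J=\lceil e^{\tau/(16k^2)}\rceil=o(m)$ disjoint blocks of $\lfloor m/J\rfloor$ candidates. Let $V$ count the good committees inside one block. Disjoint committees are independent, so
$$\mathbb EV\gtrsim e^{\tau-\tau/(16k)}\qquad\text{and}\qquad\operatorname{Var}V\lesssim e^{\tau-\tau/(8k)}\,\mathbb EV.$$
For large $\tau_0$, Chebyshev's inequality gives $\mathbb P(V=0)\le1/e$. The blocks are independent, and the lemma follows. ∎

### 3.2 Disjointness of the Winners

By a union bound, except with probability $O(1/m)$,
$$b|R(A)|\le\tfrac12\quad\text{and}\quad b|R'(B)|\le\tfrac12\qquad\text{for all }A,B.\tag7$$

*Proof of Theorem 3.1.* Put $\chi=(1-\rho)b^2$ and $\Lambda=\mu+\mu'+\chi$. Then $\Lambda\le3b^2$, and $\Lambda\asymp\lambda$ by Lemmas 2.1 and 2.3. We may assume that $\Lambda$ exceeds a large constant, as otherwise the theorem is trivial. Set
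$$\delta=\frac1{1000\ell},\qquad h=\log\Lambda+\frac{\delta^2\Lambda^2}{4b^2},\qquad\tau=16\ell^2\log h.$$
Then $h\le\delta^2\Lambda\le\log m$ and $\tau_0\le\tau\le\min\{b,h-1\}$.

Call a quantity *negligible* if it is $\lesssim h^C\Lambda^{-1}e^{-c\Lambda^2/b^2}$. Since $h\le(\log\Lambda)(1+\Lambda^2/b^2)$ and $\Lambda^2/b^2\asymp\varepsilon^2\log m$, it suffices to show that $P_{\rm meet}$ is negligible. Note that $e^{-h}$, $1/m$, and $e^{-c\Lambda}$ are negligible.

Call $A$ *high* if it is $h$-tame and $X(A)\ge L-\tau-1$. Define high committees $B$ in the same way, using the primed objects. By (2), (7), and Lemma 3.3, both winners are high except with probability $O(e^{-h})$. By Lemma 3.2(a) with $S=\emptyset$, the expected number of high committees of either size is at most $h^C$. It remains to bound the probability that a high $A$ meets a high $B$.

**Step 1: Proper subsets seldom extend.** Put $\theta'=e^{-\kappa\mu'^2/b^2}/D'$. We claim that for $1\le s\le k$,
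$$\mathbb P(\text{some high }A\text{ and }B\text{ have }|A\cap B|=s)\le h^C(\theta'+e^{-h}).\tag8$$
For $S\subset B$ with $|S|=s$ and an integer $0\le j\le\lceil h\rceil$, let $\mathcal E_j(S,B)$ be the event that $B\setminus S$ is $h$-tame with respect to $x'$ and
$$X'(B)-X'(S)\ge L'-\tau-1-L'_s-j.$$
We have $L'-L'_s=(\ell-s)\log D'+\kappa\mu'^2/b^2$. So Lemma 3.2(a) gives, for each $S$,
$$\sum_{B\supset S}\mathbb P(\mathcal E_j(S,B))\le h^Ce^j\theta'.$$
If $A$ and $B$ are high and $A\cap B=S$, there are three possibilities.

1. $X'(S)\le L'_s$. Then $\mathcal E_0(S,B)$ holds. This event involves only sets $T\not\subseteq A$, so it is independent of $A$ being high. Summing over $A$, $S$, and $B$ gives $h^C\theta'$.
2. $L'_s+j-1<X'(S)\le L'_s+j$ for some $1\le j\le\lceil h\rceil$. Then $\mathcal E_j(S,B)$ holds, and this event is independent of the variables indexed by subsets of $S$. By Lemma 3.2(b), the expected number of tame sets $S$ in this range is at most $h^Ce^{-j}$. Summing over $j$, $S$, and $B$ again gives $h^C\theta'$.
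3. $X'(S)>L'_s+h$. By Lemma 3.2(b), a tame set of this kind exists with probability at most $h^Ce^{-h}$.

This proves (8). Whichever of its two values $D'$ takes, we have $\mu'\theta'\lesssim e^{-\kappa\mu'^2/(2b^2)}$. So the bound in (8) is negligible if $\mu'\ge\delta^2\Lambda$. For $s<k$ we may exchange the roles of $A$ and $B$. Hence intersections of sizes $1\le s<k$ also have negligible probability if $\mu\ge\delta\Lambda$.

**Step 2: For small $\mu'$, members are individually strong.** Let $\max\{h,\mu'\}\le u\le b^2/2$. We claim that, except with probability $O(e^{-u})$,
$$y'_d\ge-10\ell u\quad\text{for every member }d\text{ of every high }B.\tag9$$
Indeed, since $\nu'\le1/2$, a violating member has $x'_d<-7\ell u$ by (2). As $B$ is tame and $X'(B)\ge-h$, this forces $Z'(B)\ge6\ell u$. By (5) with $t=-h$, the expected number of such committees is
$$\lesssim e^u\,\mathbb E_{\mathbb Q'}\big[e^{Z'(B)/2};Z'(B)\ge6\ell u\big]\le e^{u-3\ell u}\,\mathbb E_{\mathbb Q'}e^{Z'(B)}=e^{u-3\ell u+\ell\mu'}\le e^{-u}.$$
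In the same way, if $\max\{h,\mu\}\le u\le b^2/2$, then (9) holds for $y_d$ and high committees $A$.

**Step 3: Conclusion.** If $\mu'\ge\delta^2\Lambda$, we are done by Step 1. So let $\mu'<\delta^2\Lambda$.

Suppose that $\mu\ge\delta\Lambda$. By Step 1, only the case $A\subset B$ remains. By (9) with $u=\delta^2\Lambda$, we may assume that $y'_d\ge-\delta\Lambda/100$ for all $d\in A$. Since $A$ is high, also $Z(A)\ge-(k+1)h\ge-k\mu/4$. Under $\mathbb P$, the variable $Z(A)$ has mean $-k\mu/2$ and variance $k\mu$, and it is independent of the $y'_d$. By (1), the expected number of committees satisfying both conditions is at most
$$e^{k\delta\Lambda/100}\,e^{-k\mu/32}\le e^{-c\Lambda}.$$

Finally, suppose that $\mu<\delta\Lambda$, so that $\chi\ge\Lambda/2$. By both versions of (9) with $u=\delta\Lambda$, we may assume that a common member $d$ has $y_d,y'_d\ge-\Lambda/100$. The variable $(\xi_d+\xi'_d)/2$ has variance $1-\chi/(2b^2)$. After standardization it is therefore at least
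$$\Big(b-\frac\Lambda{100b}\Big)\Big(1+\frac\chi{4b^2}\Big)\ge b+\frac\Lambda{10b}.$$
By (1), such a candidate exists with probability at most $e^{-\Lambda/10}$. ∎

### 3.3 Tightness of the Bound

One might expect $P_{\rm meet}$ to decay exponentially in $\lambda$. In general it does not, and both $\lambda^{-1}$ and $\varepsilon^2$ in Theorem 3.1 are of the right form.

**Proposition 3.4.** *Let $f=\bar g^{[k]}$. If $\varepsilon\le c$ and $\lambda\ge C$, then $P_{\rm meet}\ge c\lambda^{-1}m^{-C\varepsilon^2}$.*

*Proof.* Here $\nu=0$ and $\rho=1$. So $\mu'\asymp\lambda$, and $W_k$ contains the candidate with the largest $x'_d$. We use only the objects associated with $G$ and omit their primes. Choose a large constant $K$ and a small constant $\delta$. We may assume that $\mu$ is large compared with $K$ and that $\mu\le b^2/2$.

Put $\omega=\ell\mu/(2(\ell-1))$. For $d\in B$, fix another member $e$ of $B$. Let $\mathcal E(d,B)$ be the event that:

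- $x_d\in[2,3]$;
- the $\ell-2$ singleton terms of $B\setminus\{d,e\}$ are within $\delta\mu$ of $-\omega$;
- each non-singleton term of $X(B)$ is within $\sqrt\mu$ of its $\mathbb Q$-mean;
- $X(B)\in[L+K,L+K+1]$.

The last condition confines $x_e$ to a unit interval within $O(\delta\mu+\sqrt\mu+K)$ of $-\omega$. Thus all the singleton terms are within $O(\mu)$ of their $\mathbb Q$-means, where their densities are $\gtrsim b^{-1}e^{-C\mu^2/b^2}$. By (4), and since $D\le2\mu$,
$$m^\ell\,\mathbb P(\mathcal E(d,B))\gtrsim\mu^{\ell-2}e^{-L}e^{-C\mu^2/b^2}\gtrsim\mu^{-1}e^{-C\mu^2/b^2}.$$

On this event $X(S)\le3$ for all $S\subsetneq B$. This is clear for $|S|\le1$. For $2\le|S|=s<\ell$, inequality (3) gives
$$X(S)\le-\frac{(s-1)(\ell-s)}{2(\ell-1)}\mu+O(\delta\mu+\sqrt\mu+K)<0.$$

Now require also that the candidates outside $B$ form a $2$-tame set, and that $X(\tilde B)-X(\tilde B\cap B)<L+K-4$ for all $\tilde B\ne B$. These requirements are independent of $\mathcal E(d,B)$. By (2) and Lemma 3.2(a), they fail with probability at most $e^{-2}+O(e^{-K})\le1/2$.

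If they hold together with $\mathcal E(d,B)$, then $d$ has the largest singleton term, and $X(B)$ exceeds every other $X(\tilde B)$ by more than $1$. So the resulting events for different pairs $(d,B)$ are disjoint, and under (7) each of them implies $d\in W_k\cap W_\ell$. We sum over the $\gtrsim m^\ell$ pairs. For small $\varepsilon$, the probability $O(1/m)$ that (7) fails is of lower order than this sum. ∎

## 4 Rules That Are Close to Separable

We now determine how often enlargement monotonicity fails.

**Theorem 4.1.** $1-P_{\rm nest}\asymp\min\{1,\lambda^{(\ell-k+1)/2}\}$.

The exponent has a simple meaning. A slightly perturbed separable rule can unseat a member when the candidates ranked $k,\dots,\ell+1$ are nearly tied. This takes $\ell-k+1$ gaps of order $\sqrt\lambda$.

We first introduce notation for the case that $\varepsilon$ is below a small constant, so that $\nu,\nu',1-\rho\le1/2$. Write $\xi'_d=\rho\xi_d+\sqrt{1-\rho^2}\,\xi''_d$, with $\xi''_d$ a standard Gaussian independent of $\xi_d$. Multiply $F+R$ by $b/\sqrt{1-\nu}$, multiply $G+R'$ by $b/(\rho\sqrt{1-\nu'})$, and subtract constants. The scores become
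$$y(A)+N(A)\qquad\text{and}\qquad y(B)+N'(B),\qquad\text{where }y(S)=\sum_{d\in S}y_d.$$
The *noise* $(N,N')$ is a centered Gaussian vector independent of $y$. Its coordinates have standard deviations at most $\sigma/4$, where $\sigma=C\sqrt\lambda$. If $\lambda=0$, then the noise vanishes and $P_{\rm nest}=1$, so we assume $\lambda>0$.

### 4.1 Isolating the Leading Candidates

Let $K=\sigma^2+C_0$, where $C_0\ge2$ is a large constant. Call a set $H$ of $\ell$ or $\ell+1$ candidates *isolated* if $y_e\le0$ for all $e\notin H$, and
$$|N(A)|\le K-y(A\setminus H),\qquad|N'(B)|\le K-y(B\setminus H)\qquad\text{for all }A,B.$$

**Lemma 4.2.** *The event that $H$ is isolated has probability at least $1/2$ and is independent of $(y_d)_{d\in H}$. Suppose that it holds, that $y_d>2K$ on $H$, and that $H$ is split into tiers whose ranges of $y$-values are more than $2K$ apart. Then both winners lie in $H$, and each uses a tier only if it contains all the higher tiers.*

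*Proof.* Independence is clear. By (1), some $y_e$ is positive with probability at most $0.4$, and $\mathbb E[e^{2y_e};y_e\le0]\le1/m$. Also $\mathbb P(|N(A)|>t)\le2e^{2\sigma^2-2t}$. So the probability that $A$ violates its condition while all $y_e$ outside $H$ are nonpositive is at most $2e^{-2C_0}m^{-|A\setminus H|}$. The same holds for $B$. These bounds sum to less than $0.1$ for large $C_0$.

If $H$ is isolated, every committee $S$ scores at most $y(S\cap H)+K$, and every committee $S\subseteq H$ scores at least $y(S)-K$. A committee that violates the conclusion can be turned into one that satisfies it by swaps, each of which raises $y(S\cap H)$ by more than $2K$. So it does not win. ∎

**Proposition 4.3.** *If $\varepsilon\le c$, then $P_{\rm nest}\ge ce^{-C\lambda}$.*

*Proof.* For $A\subset B$, require that $B$ is isolated, that $y_d\in[6K,6K+1]$ on $A$, and that $y_d\in[3K,3K+1]$ on $B\setminus A$. By Lemma 4.2, the winners are then $A$ and $B$. Since $K\lesssim b^2$, this event has probability $\gtrsim m^{-\ell}e^{-CK}$ by (1). There are $\gtrsim m^\ell$ such pairs, and their events are disjoint. ∎

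### 4.2 The Probability of a Violation

*Proof of Theorem 4.1.* **Upper bound.** We may assume $\sigma\le1/4$. Order the values as $y_{(1)}>y_{(2)}>\cdots$, and put $z=y_{(\ell+1)}$ and $\Delta=y_{(k)}-z$. For $A\not\subset B$, let
$$\Gamma=\Big(\sum_{i\le k}y_{(i)}-y(A)\Big)+\Big(\sum_{i\le\ell}y_{(i)}-y(B)\Big).$$
If $d\in A\setminus B$, then the first bracket is at least $y_{(k)}-y_d$ and the second is at least $y_d-z$. Hence $\Gamma\ge\Delta$. Also $\Gamma\ge\sum_{e\in U}(z-y_e)$, where $U$ consists of the members of $A\cup B$ outside the top $\ell+1$.

For $A$ and $B$ to win, a signed sum of four noise terms must reach $\Gamma$. Given $y$, this has probability at most $2e^{-\Gamma/\sigma}\le2e^{-\Delta/(2\sigma)}e^{-2\Gamma}$. Each $U$ arises from $O(1)$ pairs $(A,B)$, so
$$\mathbb P(W_k\not\subset W_\ell\mid y)\lesssim\prod_{i=k}^{\ell}e^{-(y_{(i)}-z)/(2\ell\sigma)}\sum_{|U|\le k+\ell}\ \prod_{e\in U}e^{-2(z-y_e)}.$$

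We take the expectation by choosing the candidates that play each role and integrating, using $\varphi(t)\le e^{-t}$.

- The candidate at $z$ contributes at most $e^{-z}\,dz$.
- Each of the top $k-1$ candidates, and each member of $U$, contributes at most $e^{-z}$.
- Each of the candidates ranked $k,\dots,\ell$ contributes at most $2\ell\sigma e^{-z}$.
- The remaining candidates lie below $z$, which has probability at most $\Psi(z)=\mathbb P(y_d\le z)^{m/2}$.

Thus
$$1-P_{\rm nest}\lesssim\sigma^{\ell-k+1}\sum_{j=\ell+1}^{3\ell}\int_{\mathbb R}e^{-jz}\Psi(z)\,dz.$$
By (1), $\Psi(0)\ge1/2$. For a large constant $z_0$, (1) also gives $\Psi(-z_0)\le\exp(-ce^{z_0})\le\frac12e^{-4\ell z_0}$. The Gaussian distribution function is log-concave, so $\Psi(z)\le e^{4\ell z}$ for all $z\le-z_0$. Hence the integrals are $O(1)$.

**Lower bound.** By Theorem 3.1, there is a constant $\lambda_0$ such that $P_{\rm nest}\le P_{\rm meet}\le1/2$ for $\lambda\ge\lambda_0$. So let $\lambda<\lambda_0$. Then $\varepsilon$ is small and $K=O(1)$.

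Take disjoint sets $T$ and $M$ with $|T|=k-1$ and $|M|=\ell-k+2\ge3$, and let $H=T\cup M$. For $d\in M$ put
$$n_d=N(T\cup\{d\}),\qquad n'_d=N'(H\setminus\{d\}),\qquad w_d=n_d+n'_d.$$

We claim that $w_d-w_e$ has standard deviation $\gtrsim\sqrt\lambda$ for $d\ne e$. The remainders $R$ and $R'$ change it by $O(\sqrt{\lambda/m})$, so we omit them, and we call the resulting standard deviation $\sigma_*$.

- The term involving $\xi''_e-\xi''_d$ is independent of the others, so $\sigma_*\gtrsim b\sqrt{1-\rho}$.
- Take a third member $e'$ of $M$. For each $2\le j\le\ell$, some $j$-subset of $H\setminus\{d\}$ contains $e$ and $e'$. It contributes to $n'_d$, but not to $n'_e$, $n_d$, or $n_e$. So $\sigma_*\gtrsim b\sqrt{\nu'}$.
- By these two bounds, $n'_d-n'_e$ has standard deviation $O(\sigma_*)$. By the triangle inequality, so does $n_d-n_e$. The latter has standard deviation $\gtrsim b\sqrt\nu$, owing to the subsets of $T\cup\{d\}$ that contain $d$.

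This proves the claim. Consequently, for a suitable $\eta=c\sqrt\lambda\le1$, with probability at least $1/4$ the set $H$ is isolated and the numbers $w_d$ are pairwise at least $\eta$ apart. This event is independent of $(y_d)_{d\in H}$.

Fix such an outcome. Require that $y_d\in[10K,10K+1]$ on $T$, and that on $M$
$$y_d=t+\tfrac12(n'_d-n_d)+\omega_d\qquad\text{for some }t\in[5K,5K+1]\text{ and }|\omega_d|<\eta/4.$$
The admissible vectors $(y_d)_{d\in M}$ lie in $[4K-1,6K+2]^M$ and have volume at least $(\eta/2)^{\ell-k+1}$. By (1), our requirements hold with probability $\gtrsim m^{-\ell-1}\eta^{\ell-k+1}$.

By Lemma 4.2, the winners then have the forms $T\cup\{d\}$ and $H\setminus\{e\}$ with $d,e\in M$. The scores of these committees are
$$y(T)+t+\tfrac12w_d+\omega_d\qquad\text{and}\qquad y(H)-t+\tfrac12w_e-\omega_e.$$
Both are maximized by the member of $M$ with the largest $w$. This candidate belongs to $W_k$ but not to $W_\ell$. The events for the $\gtrsim m^{\ell+1}$ pairs $(T,M)$ are disjoint, so $1-P_{\rm nest}\gtrsim\eta^{\ell-k+1}$. ∎

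In particular, for consecutive sizes, a rule that violates the axiom with a sufficiently small limiting probability $p$ is at distance $O(p/\log m)$ from separability. By the upper bound, this estimate cannot be improved.

## 5 The Threshold

We can now answer the question from the introduction.

**Theorem 5.1.** *Fix $k<\ell$. For each large $m$, let $f_m$ and $g_m$ be nonconstant committee scoring functions for these sizes, at distance $\varepsilon_m$ from separability. Consider impartial culture with $n_m\ge m^{8\ell}$ voters and any tie-breaking. As $m\to\infty$:*

1. *$\mathbb P(W_k\subset W_\ell)\to1$ if and only if $\varepsilon_m\log m\to0$.*
2. *$\mathbb P(W_k\cap W_\ell=\emptyset)\to1$ if and only if $\varepsilon_m\log m\to\infty$.*

*Proof.* By Lemma 2.3, the two probabilities are within $O(1/m)$ of $P_{\rm nest}$ and $1-P_{\rm meet}$. The first claim follows from Theorem 4.1, and sufficiency in the second follows from Theorem 3.1. If $\varepsilon_m\log m$ is bounded along a subsequence, then Proposition 4.3 bounds $P_{\rm nest}$ away from zero along it. ∎

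Together with Proposition 2.2, this classifies our examples.

**Corollary 5.2.** *In the setting of Theorem 5.1, the winners are nested, respectively disjoint, with probability tending to one in exactly the following cases.*

| Rule | Nested | Disjoint |
|---|---|---|
| $q$-HarmonicBorda | $q\sqrt{\log m}\to0$ | $q\sqrt{\log m}\to\infty$ |
| $\alpha_t$-PAV, $2\le t\le m/2$ | $(t\log m)/m\to0$ | $(t\log m)/m\to\infty$ |
| Chamberlin–Courant, Bloc | never | always |

**Example 5.1.** In the T-shirt store of [7], the owner fills $k$ display slots using $\alpha_t$-PAV, where $t$ is the number of designs that a customer finds acceptable. Suppose that tastes are uniformly random, that there are sufficiently many designs and customers, and that one slot is added. If each customer accepts $\sqrt m$ designs, the owner will almost certainly keep the whole display. If each accepts a tenth of the designs, the owner will almost certainly replace all of it. Neither rule is separable, so the axiom alone does not distinguish between them.

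## 6 Related Work

Our starting point is the characterization of separable rules by Faliszewski et al. [7], which builds on the work of Elkind et al. [6]. It holds for every number of candidates and concerns the existence of violations. Our results need many candidates and concern the frequency and the extent of violations.

Disjoint winners for different committee sizes appear in the examples of Staring [15] for Bloc, and of Ratliff [14] for committee versions of the Dodgson and Kemeny rules. Frequencies of committee paradoxes were studied for particular rules and few candidates, for example by Mitchell and Trumbull [12] and by Diss and Doghmi [4]. Lin et al. [11] consider impartial culture with many candidates and find thresholds for the existence of Condorcet-like committees. We know of no earlier estimates of the probability of enlargement failures that cover all committee scoring rules.

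Asking whether an axiom that holds on most profiles forces approximate structure follows the quantitative versions of Arrow's theorem by Kalai [9] and Mossel [13]. Representations of the symmetric group were applied to ranked data by Diaconis [3] and to positional voting by Daugherty et al. [2].

On the probabilistic side, Hüsler and Reiss [8] identified $1/\log m$ as the critical scale for the dependence of maxima of strongly correlated Gaussian pairs. Their setting corresponds to two weakly separable functions. The closest work to Section 3.1 is that of Heiny et al. [5], who study the field $F$ for $k=2$. They find the limit law of its maximum in several regimes, including the one where $\nu\log m$ tends to a constant. We need bounds that are uniform in $\nu$, hold for every $k$, and control the maximizers of two dependent fields. The change of measure and the truncated second moment in Lemma 3.3 are standard tools for random energy models; see Kistler [10].

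## 7 Conclusion

For fixed committee sizes, in impartial-culture elections with many candidates and sufficiently many voters, the single number $\varepsilon\log m$ governs enlargement monotonicity. When it is small, violations are rare, and we have found the order of their limiting probability. When it is large, typically no member keeps a seat.

We have not optimized the constants or the number of voters, and our results make no prediction for small elections. It would be interesting to let the committee sizes grow with $m$, and to consider correlated preferences, such as Euclidean ones. One may also seek quantitative forms of the other characterizations in [7], starting with the one based on non-crossing monotonicity.

## A Appendix

*Proof of Lemma 2.1.* The difference $\bar f(i)-\bar f(i+1)$ is a positive multiple of
$$\sum_J\big(f(J\cup\{i\})-f(J\cup\{i+1\})\big),$$
where $J$ ranges over the $(k-1)$-sets avoiding $i$ and $i+1$. All the summands are nonnegative. If they all vanished for every $i$, then $f$ would be invariant under adjacent transpositions, and hence constant. So $\bar f$ is nonincreasing and nonconstant, and so is $\bar g$. Chebyshev's sum inequality gives $\rho\ge0$.

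Let $\gamma$ have mean zero and length one. Then $\operatorname{Cov}(f,\gamma^{[k]})=\frac km\langle\bar f,\gamma\rangle$, while $\operatorname{Var}\gamma^{[k]}$ does not depend on $\gamma$. Thus $a_f>0$ and $\operatorname{corr}(f,\gamma^{[k]})=a_f\langle v_f,\gamma\rangle$. In particular, $a_f^2$ is the share of the variance of $f$ carried by its orthogonal projection onto the additive functions.

The vector $a_fv_f+a_gv_g$ is nonincreasing and nonconstant, so it is an optimal $\gamma$. This gives the formula for $\varepsilon$. Finally, $0\le\varepsilon\le2$ and
$$\varepsilon(4-\varepsilon)=(1-a_f^2)+(1-a_g^2)+2(1-a_fa_g\rho),$$
where $1-\rho\le1-a_fa_g\rho\le(1-a_f^2)+(1-a_g^2)+(1-\rho)$. ∎

*Proof of Proposition 2.2.* For Bloc, $\rho^2=\frac{k(m-\ell)}{\ell(m-k)}\le\frac k\ell$, and Lemma 2.1 applies.

For the other upper bounds we use the inequality
$$1-\operatorname{corr}(f,\gamma^{[k]})\le2\operatorname{Var}(f-\gamma^{[k]})/\operatorname{Var}\gamma^{[k]}$$
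and its analogue for $g$. For $q$-HarmonicBorda, $f-\beta^{[k]}=O(m\min\{q,1\})$ and $\operatorname{Var}\beta^{[k]}\asymp m^2$. For $\alpha_t$-PAV, $f-\alpha_t^{[k]}$ is bounded and is nonzero with probability $O(t^2/m^2)$, while $\operatorname{Var}\alpha_t^{[k]}\asymp t/m$.

For the lower bounds, choose uniformly at random distinct positions $i,j,i',j'$ and a set $J$ of $\ell-2$ further positions. The expression
$$\partial g=g(J\cup\{i,j\})-g(J\cup\{i',j\})-g(J\cup\{i,j'\})+g(J\cup\{i',j'\})$$
vanishes on additive functions, and each of its four arguments is uniformly distributed. So $\mathbb E(\partial g)^2\le16(1-a_g^2)\operatorname{Var}g$.

For $q$-HarmonicBorda, with probability $\gtrsim1$ we have $i,j\le m/4$, $m/2\le i',j'\le3m/4$, and all positions of $J$ beyond $3m/4$. Then
$$|\partial g|=(1-2^{-q})\big(\min\{i',j'\}-\max\{i,j\}\big)\gtrsim m\min\{q,1\},$$
whereas $\operatorname{Var}g\lesssim m^2$. For $\alpha_t$-PAV, with probability $\gtrsim t^2/m^2$ the chosen positions in $[t]$ are exactly $i$ and $j$. Then $\partial g=-1/2$, whereas $\operatorname{Var}g\lesssim t/m$. In both cases Lemma 2.1 completes the proof. ∎

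*Proof of Lemma 2.3.* We use the following standard facts (see [3]). For $1\le j\le m/2$, let $\mathcal H_j$ consist of the functions on $j$-subsets of $[m]$ whose values sum to zero over the supersets of every $(j-1)$-set. These spaces are pairwise nonisomorphic, absolutely irreducible representations of the symmetric group, and $\dim\mathcal H_j=\binom mj-\binom m{j-1}$. For $k\le m/2$, every function on $k$-sets has a unique expansion
$$f(I)=\mathbb Ef+\sum_{j=1}^k\ \sum_{T\subseteq I,\,|T|=j}f_j(T),\qquad f_j\in\mathcal H_j,$$
whose parts for different $j$ are orthogonal.

Expand $f$ and $g$ in this way, with $f_j=0$ for $j>k$, and assume that $\mathbb Ef=\mathbb Eg=0$. Identify the candidates with $[m]$, so that a vote is a uniformly random permutation $\pi$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal H_j$. By the Schur orthogonality relations, for $\phi\in\mathcal H_i$ and $\psi\in\mathcal H_j$,
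$$\mathbb E[\phi(\pi T)\psi(\pi T')]=\begin{cases}\langle\phi,\psi\rangle\,\Pi_j(T,T')/\dim\mathcal H_j&\text{if }i=j,\\0&\text{otherwise.}\end{cases}$$

For $|T|=j$, let the covariance matrix of $(\zeta_T,\zeta'_T)$ be the Gram matrix of $(f_j,g_j)$ divided by $\dim\mathcal H_j$. Then the Gaussian variables
$$\sum_{\emptyset\ne T\subseteq A}(\Pi_{|T|}\zeta)_T\qquad\text{and}\qquad\sum_{\emptyset\ne T\subseteq B}(\Pi_{|T|}\zeta')_T$$
have the same joint covariances as the scores from one vote. By the central limit theorem, they are the limit of the total scores divided by $\sqrt n$.

The projection $\Pi_1$ shifts all the committees of one size equally, so we omit it. The resulting fields are $F+R$ and $G+R'$, where the remainders involve only sets with $|T|\ge2$. The diagonal entries of $\Pi_j$ equal $1-j/(m-j+1)$, so $(\zeta-\Pi_j\zeta)_T$ has variance $O(1/m)\operatorname{Var}\zeta_T$. Hence the part of $F(A)$ with $|T|=j$ has $1+O(1/m)$ times the variance of the corresponding part of $f$. The same holds for $G$.

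Rescaling the two fields now gives properties 1 and 2 and the bounds on the remainders. The singleton terms have positive variance, so the maximizers are almost surely unique.

For finite $n$ we use the following theorem of Bentkus [1]. If $V_1,\dots,V_n$ are i.i.d. centered vectors in $\mathbb R^p$ with identity covariance, then the probability that $n^{-1/2}\sum_iV_i$ lies in a given convex set differs from the standard Gaussian probability by at most $400\,p^{1/4}\,\mathbb E\|V_1\|^3/\sqrt n$.

We apply it to the vector of scores from one vote, normalized to identity covariance on its span, whose dimension is $p\le2m^\ell$. Renaming the candidates permutes the coordinates, commutes with the covariance matrix, and acts transitively on votes. So $\|V_1\|^2$ is constant and equals its mean $p$.

The event that given $A$ and $B$ are the unique winners is convex, and the Gaussian probabilities of these events sum to one. The total variation error is therefore $O(m^{k+\ell}m^{7\ell/4}/\sqrt n)$, which is $O(1/m)$ for $n\ge m^{8\ell}$. ∎
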